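\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\mathfrak d}
\newcommand{\N}{\mathsf N}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\bf\Large A Cube-Root Barrier for Gaussian and Bootstrap Approximation of Lipschitz Functions of the Top $k$ Order Statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}~ We study Gaussian and bootstrap approximations for a function of the $k$ largest absolute coordinates of a normalized sum of $n$ independent vectors in $\RR^p$. The coordinates are sub-exponential and the covariance is unrestricted. For maxima, the rate $n^{-1/4}$ has recently been improved to $n^{-1/2}$, up to logarithms. We show that no such improvement is possible for general functions of many order statistics. For all large $n$ and $k$ and all $p\ge k$, we construct a monotone function, Lipschitz for the average absolute difference, whose Gaussian approximation error is at least a constant times $\min\{(k/n)^{1/2},n^{-1/3}\}$ in both the Kolmogorov--Smirnov and the Wasserstein distance. No resampling method does better uniformly over such functions. When $k$ is at least a fixed fraction of $p$, we prove matching Wasserstein upper bounds, up to powers of $\ln n$, for the Gaussian approximation and the Gaussian multiplier bootstrap, in every dimension. In the same regime and distance, the optimal rate is $n^{-1/2}$, up to logarithms, if the function is also symmetric, monotone and quasi-convex.

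\section{Introduction}

Tests in high dimensions often pool the largest coordinates of a vector of sample means, and their critical values come from a Gaussian or bootstrap approximation. For the single largest coordinate, the best accuracy of the Gaussian approximation under an arbitrary covariance matrix is now known. We ask how much of this accuracy survives when many order statistics are pooled.

Let $X_1,\ldots,X_n$ be independent centered random vectors in $\RR^p$ with sample mean $\overline X$, and let $e_1,\ldots,e_n$ be independent $N(0,1)$ multipliers, independent of the data. Put
\[
T=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad Q\sim N(0,\Cov T),\qquad G=\frac1{\sqrt n}\sum_{i=1}^ne_i(X_i-\overline X).
\]
For $x\in\RR^p$, let $x_{[1]}\ge\cdots\ge x_{[p]}$ be its ordered absolute coordinates. For $k\le p$ and $\psi:\RR^k\to\RR$, write $x_\psi=\psi(x_{[1]},\ldots,x_{[k]})$. We compare $T_\psi$ with $Q_\psi$ and $G_\psi$ over the class $\Psi_k$ of functions satisfying
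\[
|\psi(v)-\psi(v')|\le\frac1k\sum_{l=1}^k|v_l-v'_l|,\qquad v,v'\in\RR^k.
\]
This class contains the averages $k^{-1}\sum_la_lv_l$ with $|a_l|\le1$, the distances $k^{-1}\sum_l|v_l-c_l|$ to a reference profile, and maxima and minima of such functions.

Chernozhukov, Chetverikov and Kato \cite{CCK13} introduced Gaussian multiplier approximations for high-dimensional maxima. With Koike \cite{CCKK22}, they obtained the rate $n^{-1/4}$ for unrestricted covariance; logarithms are suppressed in this paragraph. Gao and Zhang \cite{GZ} improved this to $n^{-1/3}$. Lopes and Masini \cite{LM} and Chernozhukov et al.\ \cite{CCKK26} then reached the optimal $n^{-1/2}$. For other order statistics, Kozbur \cite{Koz} proved an anti-concentration inequality, Peccati and Turchi \cite{PT} gave Gaussian comparison bounds, and Song and Feng \cite{SF} derived expansions for a fixed rank. Our starting point is the work of Ding, Li, Shi, Sun and Zhang \cite{Ding}. They obtained Kolmogorov--Smirnov bounds of order $k^2n^{-1/4}$ for $T_{[k]}$. For $T_\psi$ they obtained $k^{7/2}n^{-1/4}$, assuming monotonicity, quasi-convexity and a sparse eigenvalue condition. A different route is to couple the unsorted vectors. For bounded coordinates, the results of Zhai \cite{Zhai} and of Eldan, Mikulincer and Zhai \cite{EMZ} give an average coordinate error of order $(p/n)^{1/2}$, which is useful only for $p\ll n$.

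We show that the worst-case error over $\Psi_k$ is at least of order
\[
\gamma_{n,k}=\min\{(k/n)^{1/2},\,n^{-1/3}\}
\]
for the Gaussian approximation and for every resampling method, whenever $n$ and $k$ are large and $p\ge k$. If $p/k$ is bounded and the coordinates are sub-exponential, both $Q$ and $G$ attain this rate in the Wasserstein distance, up to powers of $\ln n$. In that regime the error therefore stops growing at $k\approx n^{1/3}$, however large the dimension. The shape conditions of \cite{Ding} then improve the optimal exponent from $1/3$ to $1/2$. The upper bounds come from a dimension-free, nearly root-$n$ central limit theorem for vector-valued averages of Lipschitz functions of the coordinates.

We use the following notation. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ for a universal constant $C$. We assume $n\ge3$ and put $L=\ln n$. For real random variables,
\[
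\rho(\xi,\xi')=\sup_t|\Pr(\xi>t)-\Pr(\xi'>t)|,\qquad
\W(\xi,\xi')=\int_\RR|\Pr(\xi>t)-\Pr(\xi'>t)|\,dt .
\]
The Wasserstein distance $\W$ equals the supremum of $|\E g(\xi)-\E g(\xi')|$ over $1$-Lipschitz $g$. The symbol $G\mid X$ denotes the conditional law of $G$ given the data. The usual vector norms are $\|\cdot\|_s$, and $|y|_s=r^{-1/s}\|y\|_s$ for $y\in\RR^r$. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|w\|_S=(w^\top Sw)^{1/2}$. Finally, $\N(S)$ denotes a centered Gaussian vector with covariance $S$, generated from fresh randomness.

\section{Approximating functions}

We approximate $x_\psi$ by functions of coordinate averages. Let $\mathscr U_p$ consist of all functions
\begin{equation}\label{eq:U}
u(x)=F(\Phi(x)),\qquad \Phi(x)=\frac1p\sum_{j=1}^p\varphi_j(x_j),
\end{equation}
where $F:\RR^D\to\RR$ and $\varphi_j:\RR\to\RR^D$ are $1$-Lipschitz for the Euclidean norm and $D$ is arbitrary. Define
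\[
\dd(V,V')=\sup_{u\in\mathscr U_p}|\E u(V)-\E u(V')|.
\]
Every coupling of $V$ and $V'$ satisfies
\begin{equation}\label{eq:coupling}
\dd(V,V')\le\E|V-V'|_1 .
\end{equation}
The class $\mathscr U_p$ is invariant under translations of $x$. Hence, if $W$ is measurable with respect to a $\sigma$-field $\mathcal F$,
\begin{equation}\label{eq:shift}
\dd(W+V,W+V')\le\E\,\dd(V\mid\mathcal F,\;V'\mid\mathcal F).
\end{equation}
Mollifying $F$ and the $\varphi_j$ changes $u$ uniformly by an arbitrarily small amount. When bounding $\dd$, we may thus assume that $F$ and the $\varphi_j$ have bounded derivatives of every positive order. We call such $u$ smooth.

The following shape conditions are (KS4)--(KS6) of \cite{Ding}.

\medskip
\noindent(F1) {\it On $[0,\infty)^k$, $\psi$ is nondecreasing in each argument.}

\noindent(F2) {\it On $[0,\infty)^k$, sorting the arguments in decreasing order does not decrease $\psi$.}

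\noindent(F3) {\it The sublevel sets of $\psi$ are closed and convex.}

\begin{lemma}\label{lem:approx}
Let $\psi\in\Psi_k$, let $g:\RR\to\RR$ be $1$-Lipschitz, and let $R>0$ and $N=2^m$ with $m\ge1$ an integer. Put $\eta(x)=R/N+p^{-1}\sum_j(|x_j|-R)_+$. For $K=\sqrt p$, and also for $K=\sqrt N$, there is $u\in\mathscr U_p$ such that
\[
\big|(k/p)\,g(x_\psi)-Ku(x)\big|\le\eta(x),\qquad x\in\RR^p.
\]
If $\psi$ satisfies (F1)--(F3), the same holds with $K=m+1$.
\end{lemma}

\section{Theoretical preparations}

Subsection \ref{sub:enc} gives the construction behind the lower bounds. Subsections \ref{sub:hess} and \ref{sub:clt} give the tools for the upper bounds.

\subsection{Encoding a vector in order statistics}\label{sub:enc}

Sorting erases the labels of the coordinates. A common factor with distinct loadings restores them. Let $2r\le k\le p$, $m=\lfloor k/(2r)\rfloor$ and $s_i=2-(i-1)/(2r)$. For $v\in\RR$ and $y\in\RR^r$, form $A(v,y)\in\RR^p$ by listing
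\[
s_1v+y_1,\quad s_2v-y_1,\quad\ldots,\quad s_{2r-1}v+y_r,\quad s_{2r}v-y_r,
\]
each repeated $m$ times, followed by $p-2rm$ copies of $v$. The map $A$ is linear.

\begin{proposition}[Encoding]\label{prop:enc}
Let $h:\RR^r\to\RR$ be even and $1$-Lipschitz for $|\cdot|_1$, with $h(0)=0$. There is $\psi\in\Psi_k$ satisfying (F1) and (F2) with the following property. If $U\sim N(0,1)$ is independent of a random vector $Y\in\RR^r$, then for all $t\in[1/4,1/2]$,
\[
\Pr\{A(U,Y)_\psi>t\}=\Pr(|U|>4t)+\phi(4t)\,\E h(Y)+O\big(r\,\E|Y|_2^2\big),
\]
where $\phi$ is the standard normal density.
\end{proposition}

If the coordinates of $Y$ have size $\epsilon$, the second term can have size $\epsilon$ while the error has size $r\epsilon^2$. The order statistics can thus carry about $1/\epsilon$ labelled coordinates. In dimension $r$, a sum can differ from its Gaussian analog by $\epsilon=(r/n)^{1/2}$ per coordinate. The two constraints meet at $\epsilon=n^{-1/3}$.

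\subsection{A Gaussian Hessian inequality}\label{sub:hess}

Hermite expansions are a standard tool for averages of functions of correlated Gaussian variables; see \cite{AS}. The next lemma needs only a one-sided bound on the cross-covariances, and it involves no derivatives of the functions.

\begin{lemma}\label{lem:prod}
Let $(Y_j,V_j)_{j\in I}$ be centered and jointly Gaussian, with $|I|\le p$ and $\E Y_j^2=1$. Put $\varrho_{jl}=\E Y_jY_l$ and $c_{jl}=\E V_jY_l$. Suppose that, for all $j,l\in I$,
\[
c_{jj}=0,\qquad c_{jl}c_{lj}\le\beta^2(1-|\varrho_{jl}|),\qquad\|\Cov V\|\le p\beta^2 .
\]
Then all bounded measurable $f_j:\RR\to\RR^D$ satisfy
\[
\E\Big\|\sum_{j\in I}f_j(Y_j)V_j\Big\|_2^2\le6p\beta^2\sum_{j\in I}\E\|f_j(Y_j)\|_2^2 .
\]
\end{lemma}

For $w\in\RR^p$, put $\nu(w)=\|w\|_2$ if $w$ has at most two nonzero entries, and $\nu(w)=\sqrt p\,\|w\|_2$ otherwise.

\begin{proposition}[Hessian inequality]\label{prop:hess}
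Let $Z\sim N(0,S)$ in $\RR^p$ with $S$ positive definite, and put $J=2+\log_2(\|S\|\|S^{-1}\|)$. Let $\Delta$ be a symmetric matrix with
\begin{equation}\label{eq:H}
|w^\top\Delta w|\le b\,\nu(w)\|w\|_S,\qquad w\in\RR^p .
\end{equation}
Then $|\E\langle\Delta,\nabla^2u(Z)\rangle|\lesssim Jb$ for every smooth $u\in\mathscr U_p$.
\end{proposition}

\subsection{Gaussian approximation for coordinate averages}\label{sub:clt}

The following moment conditions are (KS1) and (KS2) of \cite{Ding}. Our upper bounds use only the first, and our examples satisfy both.

\medskip
\noindent(M1) {\it $\E\exp(|X_{ij}|/B_n)\le2$ for all $i$ and $j$.}

\noindent(M2) {\it $n^{-1}\sum_i\E X_{ij}^2\ge b_1^2$ and $n^{-1}\sum_i\E X_{ij}^4\le B_n^2b_2^2$ for all $j$.}

\begin{proposition}[Dimension-free approximation]\label{prop:clt}
Under (M1), for every $p$,
\[
\dd(T,Q)+\E\,\dd(G\mid X,\;Q)\lesssim\frac{B_nL^{9/2}}{\sqrt n}.
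\]
\end{proposition}

\section{Lower bounds for $T_\psi$}

Let $\mathcal P$ be the set of symmetric laws on $\RR^p$ that satisfy (M1) and (M2) with $B_n=10$ and $b_1=b_2=1$. In this section the observations are {\it iid}, and $n_0$ is a sufficiently large universal constant.

\begin{theorem}[Lower bound for the Gaussian approximation]\label{thm:GA}
Let $n\ge n_0$ and $p\ge k\ge n_0$. There are a law in $\mathcal P$ and a function $\psi\in\Psi_k$ satisfying (F1) and (F2) such that
\[
\Pr(Q_\psi>t)-\Pr(T_\psi>t)\gtrsim\gamma_{n,k}\qquad\text{for all }t\in[1/4,1/2].
\]
In particular, $\rho(T_\psi,Q_\psi)\gtrsim\gamma_{n,k}$ and $\W(T_\psi,Q_\psi)\gtrsim\gamma_{n,k}$.
\end{theorem}

\begin{theorem}[Lower bound for the Gaussian multiplier bootstrap]\label{thm:MB}
Let $n\ge n_0$ and $p\ge k\ge n_0$. There are a law in $\mathcal P$ and a function $\psi\in\Psi_k$ satisfying (F1) and (F2) such that $\E\,\W(T_\psi,\;G_\psi\mid X)\gtrsim\gamma_{n,k}$.
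\end{theorem}

Changing the resampling scheme does not remove the obstruction, if the scheme has to serve all $\psi$ at once.

\begin{theorem}[Lower bound for every resampling method]\label{thm:minimax}
Let $n\ge n_0$ and $p\ge k\ge n_0$. Let $\widehat P$ be any estimator of the law of $(T_{[1]},\ldots,T_{[k]})$ based on $X_1,\ldots,X_n$, and let $\widehat P_\psi$ be its image under $\psi$. For some law in $\mathcal P$,
\[
\E\max_\psi\W(T_\psi,\widehat P_\psi)\gtrsim\gamma_{n,k}\qquad\text{and}\qquad\E\max_\psi\rho(T_\psi,\widehat P_\psi)\gtrsim\gamma_{n,k}.
\]
The maxima are over a fixed finite set of functions in $\Psi_k$ satisfying (F1) and (F2).
\end{theorem}

\begin{remark}
The error in Theorem \ref{thm:GA} persists over a fixed interval of thresholds, so it is not caused by a lack of anti-concentration. It is not caused by skewness either, since the law is symmetric. The examples have singular covariance, which Section 4 of \cite{Ding} allows. They do not satisfy the sparse eigenvalue condition (KS3) used in Section 5 of that paper.
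\end{remark}

\section{Matching upper bounds for $T_\psi$}

For a class $\Psi\subset\Psi_k$, collect the two approximation errors in
\[
\mathcal E(\Psi)=\sup_{\psi\in\Psi}\W(T_\psi,Q_\psi)+\E\sup_{\psi\in\Psi}\W(T_\psi,\;G_\psi\mid X).
\]

\begin{theorem}[Lipschitz functions]\label{thm:upper}
Under (M1), for all $1\le k\le p$,
\[
\mathcal E(\Psi_k)\lesssim\frac pk\,B_nL^{9/2}\min\Big\{\Big(\frac pn\Big)^{1/2},\,n^{-1/3}\Big\}.
\]
\end{theorem}

\begin{theorem}[Quasi-convex functions]\label{thm:convex}
Let $\Psi_k^{\rm c}$ be the set of $\psi\in\Psi_k$ that satisfy (F1)--(F3). Under (M1), for all $1\le k\le p$,
\[
\mathcal E(\Psi_k^{\rm c})\lesssim\frac pk\,B_nL^{11/2}n^{-1/2}.
\]
Conversely, $\W(T_\psi,Q_\psi)\gtrsim n^{-1/2}$ for some law in $\mathcal P$ and some $\psi\in\Psi_k^{\rm c}$.
\end{theorem}

\begin{remark}
Suppose that $B_n$ and $p/k$ are at most powers of $\ln n$. Up to such powers, the worst-case Wasserstein error is then $\gamma_{n,k}$ under (F1) and (F2), and $n^{-1/2}$ under (F1)--(F3). By Theorem \ref{thm:minimax}, the Gaussian multiplier bootstrap is minimax optimal over $\Psi_k$ in the same sense. No eigenvalue condition is needed. If $Q_\psi$ has a density bounded by $C_\psi$, Kolmogorov--Smirnov bounds follow from the standard inequality $\rho\le(2C_\psi\W)^{1/2}$. We do not claim that those are sharp.
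\end{remark}

\section{A Concluding Remark}

Under unrestricted covariance, the root-$n$ rate known for maxima does not extend to monotone Lipschitz functions of many order statistics. Once $k\ge n^{1/3}$, no rate better than $n^{-1/3}$ is possible. For $k$ proportional to $p$, this is the exact Wasserstein rate up to logarithms. We have not determined whether the factor $p/k$ in the upper bounds can be replaced by a power of $\ln p$, nor the optimal rate under a sparse eigenvalue condition.

\section{Technical details}

\subsection{Proof of Lemma \ref{lem:approx}}

Put $f(x)=(k/p)g(x_\psi)$. It suffices to find $\Phi$ as in \eqref{eq:U} such that
\begin{equation}\label{eq:goal}
|f(x)-f(y)|\le K\|\Phi(x)-\Phi(y)\|_2+\eta(x)+\eta(y).
\end{equation}
Indeed, $F(z)=\inf_y\{(f(y)+\eta(y))/K+\|z-\Phi(y)\|_2\}$ is then $1$-Lipschitz, and $|KF\circ\Phi-f|\le\eta$.

Let $D_x(s)=p^{-1}\#\{j:|x_j|>s\}$. Since $\psi\in\Psi_k$,
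\begin{equation}\label{eq:L1}
|f(x)-f(y)|\le\frac1p\sum_{l=1}^p|x_{[l]}-y_{[l]}|=\int_0^\infty|D_x-D_y|\,ds\le\frac1p\|x-y\|_1.
\end{equation}
Taking $\Phi(x)=x/p$ gives \eqref{eq:goal} with $K=\sqrt p$.

Next, divide $[0,R]$ into consecutive intervals $I_1,\ldots,I_N$ of equal length. Let $\varphi^a(s)$ be the length of $I_a\cap[0,|s|]$. The curve $\varphi=(\varphi^a)_{a\le N}$ has speed at most one. With every $\varphi_j=\varphi$, the coordinates of $\Phi$ are $\Phi^a(x)=\int_{I_a}D_x$. The function $D_x$ is monotone with values in $[0,1]$, so replacing it by its average on each $I_a$ changes it by at most $R/N$ in $L^1$. Also $\int_R^\infty D_x=p^{-1}\sum_j(|x_j|-R)_+$. Thus the integral in \eqref{eq:L1} is at most $\|\Phi(x)-\Phi(y)\|_1+\eta(x)+\eta(y)$. This gives \eqref{eq:goal} with $K=\sqrt N$.

Finally, assume (F1)--(F3). Put $H_x(s)=\int_s^\infty D_x$ and $\delta=\sup_{s\ge0}|H_x(s)-H_y(s)|$. Since
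\[
\sum_{i\le l}x_{[i]}=\min_{s\ge0}\{ls+pH_x(s)\},
\]
the vector $(x_{[1]},\ldots,x_{[k]})$ is weakly majorized by $v=(y_{[1]}+p\delta,y_{[2]},\ldots,y_{[k]})$. It is therefore bounded coordinatewise by a convex combination of permutations of $v$; see \cite{MOA}. Conditions (F1), (F3) and (F2) give $x_\psi\le\psi(v)\le y_\psi+p\delta/k$. By symmetry, $|f(x)-f(y)|\le\delta$. As $H_x-H_y$ is $1$-Lipschitz,
\[
\delta\le\max_{a_0}\Big|\sum_{a>a_0}\{\Phi^a(x)-\Phi^a(y)\}\Big|+\eta(x)+\eta(y).
\]
Replace $\varphi$ by the curve with coordinates $(m+1)^{-1/2}\sum_{a\in\mathcal I}\varphi^a$, where $\mathcal I$ runs over the dyadic subintervals of $\{1,\ldots,N\}$. Each $a$ lies in $m+1$ of them, so the new curve has speed at most one. Each set $\{a>a_0\}$ is a disjoint union of at most $m+1$ of them. The Cauchy--Schwarz inequality gives \eqref{eq:goal} with $K=m+1$. \qed

\subsection{Proof of Proposition \ref{prop:enc}}

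For $z\in\RR^k$, define
\[
\psi_0(z)=\inf_{v\in\RR,\,y\in\RR^r}\Big\{\frac v4+\frac{h(y)}8+\frac1k\sum_{l=1}^k\big(z_l-A_l(v,y)\big)_+\Big\}.
\]
Since $1\le s_i\le2$ and $mr\ge k/4$, all $a\in\RR$ and $w\in\RR^r$ satisfy
\[
\frac1k\sum_{l=1}^kA_l(a,w)_+\ge\frac mk\sum_{j=1}^r\big(\min\{a,2a\}+|w_j|\big)_+\ge\frac14\big(\min\{a,2a\}+|w|_1\big)_+\ge\frac a4+\frac{|w|_1}8 .
\]
Apply this to the difference of two pairs $(v,y)$. It shows that at $z=(A_l(v,y))_{l\le k}$ the infimum is attained by $(v,y)$, so that $\psi_0(z)=v/4+h(y)/8$. In particular $\psi_0$ is finite. As an infimum of nondecreasing members of $\Psi_k$, it is nondecreasing and belongs to $\Psi_k$. Let $\psi$ be $\psi_0$ composed with decreasing sorting. Sorting is monotone and does not increase $\ell_1$ distances, so $\psi\in\Psi_k$ and (F1) and (F2) hold.

The vector $A(v,y)$ is nonnegative and sorted if $v\ge1/2$ and $\|y\|_\infty\le1/(8r)$, and also if $v\ge0$ and $y=0$. Moreover,
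\[
|A(v,y)_\psi-A(v,y')_\psi|\le k^{-1}\|A(0,y-y')\|_1\le|y-y'|_1.
\]
Clipping the coordinates of $y$ at $\pm1/(8r)$ changes $y$ by at most $2r|y|_2^2$ in $|\cdot|_1$, because $(|s|-c)_+\le s^2/(4c)$. Put $\xi=4A(U,Y)_\psi$ and $\zeta=9r|Y|_2^2$. Since $A$ is linear and $h$ is even, we obtain
\[
\xi\le|U|+4|Y|_1,\qquad\text{and}\qquad\big|\xi-|U|-h(Y)/2\big|\le\zeta\quad\text{if }|U|\ge1/2 .
\]

Fix $s=4t\in[1,2]$ and condition on $Y$. If $\zeta\le1/8$, then $|Y|_1<1/8$, and $\xi>s$ forces $|U|\ge1/2$. Hence $\Pr(\xi>s\mid Y)$ lies between the two numbers $\Pr(|U|>s-h(Y)/2\pm\zeta\mid Y)$. By Taylor's formula and $h(Y)^2\le\zeta$,
\[
\Pr(\xi>s\mid Y)=\Pr(|U|>s)+\phi(s)h(Y)+O(\zeta).
\]
This also holds when $\zeta>1/8$, since then $1+|h(Y)|\lesssim\zeta$. Taking expectations completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:prod}}

Let $h_q$, $q\ge0$, be the orthonormal Hermite polynomials, and expand $f_j=\sum_qa_{jq}h_q$ with $a_{jq}\in\RR^D$. Since $V_j$ is independent of $Y_j$, the product $h_q(Y_j)V_j$ lies in the Wiener chaos of order $q+1$. Products with different $q$ are therefore orthogonal. Put $\Gamma=\Cov V$. By Wick's formula, the Gram matrix of $(h_q(Y_j)V_j)_{j\in I}$ is
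\[
K_q(j,l)=\varrho_{jl}^q\Gamma_{jl}+q\varrho_{jl}^{q-1}c_{jl}c_{lj},
\]
where the second term is absent for $q=0$. The expectation to be bounded equals $\sum_q\sum_{j,l}K_q(j,l)\,a_{jq}^\top a_{lq}$. It thus suffices to prove $\|K_q\|\le6p\beta^2$.

By the Schur product theorem, the matrix $(\varrho_{jl}^q\Gamma_{jl})$ has norm at most $\|\Gamma\|\le p\beta^2$. For $q\ge1$, define symmetric matrices with nonnegative entries by
\[
K_q^\pm(j,l)=q|\varrho_{jl}|^{q-1}(\pm c_{jl}c_{lj})_+.
\]
Since $qx^{q-1}(1-x)\le1$ on $[0,1]$, the entries of $K_q^+$ are at most $\beta^2$. Hence $\|K_q^+\|\le p\beta^2$.

The matrix $K_q^-$ is controlled by the positivity of $K_q$. For odd $q$,
\[
0\preceq K_q=(\varrho_{jl}^q\Gamma_{jl})+K_q^+-K_q^-,
\]
so the largest eigenvalue of $K_q^-$ is at most $2p\beta^2$. For a symmetric matrix with nonnegative entries, the largest eigenvalue equals the norm. For even $q\ge2$, we have $K_q^-\le2K_{q-1}^-$ entrywise, whence $\|K_q^-\|\le4p\beta^2$. In both cases, the second term of $K_q$ is bounded entrywise in absolute value by $K_q^++K_q^-$, and so has norm at most $5p\beta^2$. \qed

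\subsection{Proof of Proposition \ref{prop:hess}}

{\bf Step 1.} We write $\Delta$ as the symmetric part of a block triangular matrix. Let $P_a$ be the spectral projection of $S^{1/2}$ for $[2^a,2^{a+1})$. At most $J$ of these are nonzero. Write $P_{<a}$ and $P_{\le a}$ for their partial sums, and put
\[
M_a=(2P_{<a}+P_a)\Delta P_a,\qquad M=\sum_aM_a,\qquad\widetilde V=MS^{-1}Z .
\]
Then $M+M^\top=2\Delta$ and $\E\widetilde VZ^\top=M$. By \eqref{eq:H}, $\|P_{\le a}\Delta P_{\le a}\|\le2^{a+1}b\sqrt p$, so $\|M_aS^{-1/2}\|\le4b\sqrt p$. Consequently,
\[
\|\Cov\widetilde V\|=\Big\|\sum_aM_aS^{-1}M_a^\top\Big\|\le16Jpb^2 .
\]
Gaussian integration by parts and $\|\nabla F\|_2\le1$ give
\begin{equation}\label{eq:ibp}
|\E\langle\Delta,\nabla^2u(Z)\rangle|=|\E\,\widetilde V^\top\nabla u(Z)|\le\frac1p\,\E\Big\|\sum_j\varphi_j'(Z_j)\widetilde V_j\Big\|_2 .
\end{equation}

\noindent{\bf Step 2.} We verify the hypotheses of Lemma \ref{lem:prod}. Put $\sigma_j^2=S_{jj}$, $Y_j=Z_j/\sigma_j$, $\alpha_j=\Delta_{jj}/\sigma_j$ and $V_j=\widetilde V_j-\alpha_jY_j$. By \eqref{eq:H}, $|\alpha_j|\le b$. Replacing $\widetilde V$ by $V$ thus changes the right side of \eqref{eq:ibp} by at most $b$, and $\|\Cov V\|\lesssim Jpb^2$. In the notation of the lemma, $c_{jl}=M_{jl}/\sigma_l-\alpha_j\varrho_{jl}$, so $c_{jj}=0$.

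Let $j\ne l$ satisfy $\sigma_j\le\sigma_l\le2\sigma_j$. Choose $s\in\{-1,1\}$ with $s\varrho_{jl}=|\varrho_{jl}|$. Let $w$ have entries $w_j=1/\sigma_j$ and $w_l=-s/\sigma_l$, and zeros elsewhere. Then $\|w\|_S^2=2(1-|\varrho_{jl}|)$, and
\[
\frac{c_{jl}}{\sigma_j}+\frac{c_{lj}}{\sigma_l}
=\frac{2\Delta_{jl}}{\sigma_j\sigma_l}-\varrho_{jl}\Big(\frac{\alpha_j}{\sigma_j}+\frac{\alpha_l}{\sigma_l}\Big)
=s\Big\{(1-|\varrho_{jl}|)\Big(\frac{\alpha_j}{\sigma_j}+\frac{\alpha_l}{\sigma_l}\Big)-w^\top\Delta w\Big\}.
\]
By \eqref{eq:H}, this is at most $4b(1-|\varrho_{jl}|)^{1/2}/\sigma_j$ in absolute value. The inequality $xy\le(x+y)^2/4$ now gives $c_{jl}c_{lj}\le8b^2(1-|\varrho_{jl}|)$.

Partition the indices into at most $J$ classes $I$ according to the dyadic size of $\sigma_j$. Lemma \ref{lem:prod} applies to each class with $\beta\lesssim\sqrt J\,b$. Therefore \eqref{eq:ibp} is at most
\[
b+p^{-1}\sum_I(6p\beta^2|I|)^{1/2}\le b+\sqrt{6J}\,\beta\lesssim Jb .
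\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

We use the matrix Bernstein inequality \cite{Tropp}. If $W_i$ are independent centered symmetric $d\times d$ matrices with $\|W_i\|\le a$ and $\|\sum_i\E W_i^2\|\le v$, then
\[
\Pr\Big(\Big\|\sum_iW_i\Big\|\ge x\Big)\le2d\exp\Big\{-\frac{x^2}{2v+2ax/3}\Big\}.
\]

\begin{lemma}\label{lem:dev}
Let $p\le n$, and let $\xi_1,\ldots,\xi_n\in\RR^p$ be independent with $\|\xi_i\|_\infty\le\tau$. Put $\widehat S=\sum_i\xi_i\xi_i^\top$, $S=\E\widehat S$ and
\[
\Theta=\sup_{w\ne0}\big|\|w\|_{\widehat S}-\|w\|_S\big|/\nu(w).
\]
Then $\E\Theta\lesssim\tau\sqrt L$.
\end{lemma}

\begin{proof}
Restrict all vectors to a coordinate set $I$, which is either $\{1,\ldots,p\}$ or has at most two elements, and put $\kappa^2=|I|\tau^2$. Let $\lambda=4^q\kappa^2L$ with $q\in\{0,\ldots,n\}$. The vectors $(S+\lambda)^{-1/2}\xi_i$ have squared length at most $\kappa^2/\lambda$, and their second moment matrices sum to at most the identity. Bernstein's inequality with $a=v=\kappa^2/\lambda$ and a union bound show that, with probability at least $1-1/n$,
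\[
\|(S+\lambda)^{-1/2}(\widehat S-S)(S+\lambda)^{-1/2}\|\lesssim\kappa\sqrt{L/\lambda}
\]
for all these $I$ and $q$. Given a unit vector $w$ supported on $I$, take the least $q$ with $\lambda\ge\|w\|_S^2$. Then $\big|\|w\|_{\widehat S}^2-\|w\|_S^2\big|\lesssim\kappa\sqrt{L\lambda}$. If $q=0$, take square roots. Otherwise divide by $\|w\|_S\ge\sqrt\lambda/2$. In both cases $\big|\|w\|_{\widehat S}-\|w\|_S\big|\lesssim\kappa\sqrt L$. On the exceptional event we use $\Theta\le\tau\sqrt{2n}$.
\end{proof}

We now prove the proposition. In Steps 1--4 we assume $p\le n$.

\medskip
\noindent{\bf Step 1 (a sample covariance).} In the setting of Lemma \ref{lem:dev}, we claim that
\begin{equation}\label{eq:s1}
\E\,\dd\big(\N(\widehat S)\mid\widehat S,\;\N(S)\big)\lesssim\tau L^{3/2}.
\end{equation}
Fix $\widehat S$, and put $\Delta=\widehat S-S$ and $S_t=t\widehat S+(1-t)S+\tau^2I_p$. The condition number of $S_t$ is at most $np+1$. Factoring the difference of squares shows that \eqref{eq:H} holds for $S_t$ with $b=\Theta\{t^{-1/2}+(1-t)^{-1/2}\}$. For smooth $u$,
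\[
\frac d{dt}\E u(\N(S_t))=\frac12\E\langle\Delta,\nabla^2u(\N(S_t))\rangle.
\]
Proposition \ref{prop:hess} and integration over $t$ give $\dd(\N(S_1),\N(S_0))\lesssim L\Theta$. By \eqref{eq:coupling}, removing $\tau^2I_p$ at both ends costs at most $2\tau$. This proves \eqref{eq:s1}.

\medskip
\noindent{\bf Step 2 (uniform multipliers).} Fix $a_1,\ldots,a_n$ with $\|a_i\|_\infty\le\tau$. For $I\subset\{1,\ldots,n\}$, put $S_I=\sum_{i\in I}a_ia_i^\top$ and $V_I=\sum_{i\in I}\omega_ia_i$, where the $\omega_i$ are independent and uniform on $[-1,1]$. We claim that
\begin{equation}\label{eq:s2}
\dd\big(V_I,\N(S_I/3)\big)\lesssim\tau L^{3/2}.
\end{equation}
As with the Beta multipliers in \cite{CCKK22,Ding}, we use a Stein kernel, here given by $\E\,\omega_if(\omega_i)=\frac12\E(1-\omega_i^2)f'(\omega_i)$. Put $\widehat S=\frac12\sum_{i\in I}(1-\omega_i^2)a_ia_i^\top$. Its mean is $S=S_I/3$, and $\widehat S\preceq3S/2$. For $W_t=\sqrt t\,V_I+\N((1-t)S+\tau^2I_p)$,
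\[
\frac d{dt}\E u(W_t)=\frac12\E\langle\widehat S-S,\nabla^2u(W_t)\rangle .
\]
Condition on the $\omega_i$. Proposition \ref{prop:hess} applies to the translate $u(\sqrt t\,V_I+\cdot)$ with $b=3\Theta(1-t)^{-1/2}$ and $J\lesssim L$. Lemma \ref{lem:dev} and \eqref{eq:coupling} then give \eqref{eq:s2}.

\medskip
\noindent{\bf Step 3 (random signs).} Let $R_I=\sum_{i\in I}\varepsilon_ia_i$, where the $\varepsilon_i$ are independent fair signs, and put $\delta(I)=\dd(R_I,\N(S_I))$. We claim that
\begin{equation}\label{eq:s3}
\delta(I)\lesssim\tau L^{5/2}.
\end{equation}
Split $I$ into $I_1$ and $I_2$ by independent fair coins. Since $\varepsilon_i+\omega_i$ is uniform on $[-2,2]$, the vector $R_{I_1}+V_{I_1}$ has the law of $2V_{I_1}$. Given the split, consider the following sequence of laws, in which all summands are independent:
\begin{align*}
R_{I_1}+R_{I_2}&\ \to\ R_{I_1}+\N(S_{I_2})\ \to\ R_{I_1}+\N(S_{I_1})\ \to\ R_{I_1}+V_{I_1}+\N(\tfrac23S_{I_1})\\
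&\ \overset{d}{=}\ 2V_{I_1}+\N(\tfrac23S_{I_1})\ \to\ \N(2S_{I_1})\ \to\ \N(S_I).
\end{align*}
By \eqref{eq:shift}, the first arrow costs at most $\delta(I_2)$ in the distance $\dd$. The second and the last cost $O(\tau L^{3/2})$ on average by \eqref{eq:s1}, because $\E S_{I_1}=\E S_{I_2}=S_I/2$. The remaining two cost $O(\tau L^{3/2})$ by \eqref{eq:s2}. Thus
\[
\delta(I)\le\E\,\delta(I_2)+O(\tau L^{3/2}).
\]
After $\lceil\log_2n\rceil$ iterations, the remaining set $I'$ has expected size at most one, and $\delta(I')\le2\tau|I'|$ by \eqref{eq:coupling}. This proves \eqref{eq:s3}.

\medskip
\noindent{\bf Step 4 (bounded summands).} Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\|\xi_i\|_\infty\le\tau$ and $\Sigma=\sum_i\Cov\xi_i$. We claim that
\begin{equation}\label{eq:s4}
\dd\Big(\sum_i\xi_i,\N(\Sigma)\Big)\lesssim\tau L^{7/2}.
\end{equation}
We use a Haar expansion, a device familiar from strong approximation \cite{Rio}. Let $m=\lceil\log_2n\rceil$. For each $i$, take independent copies of $\xi_i$ indexed by $\{-1,1\}^m$, and independent fair signs $\varepsilon_{i1},\ldots,\varepsilon_{im}$. Let $M_{is}$ be the average of the copies whose index begins with $(\varepsilon_{i1},\ldots,\varepsilon_{is})$. Let $\mathcal F_s$ be generated by all copies and by the signs of the first $s$ levels. Then $M_{im}$ has the law of $\xi_i$, and
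\[
M_{is}-M_{i,s-1}=\varepsilon_{is}D_{is}.
\]
The $D_{is}$ are $\mathcal F_{s-1}$-measurable, independent over $i$, and satisfy $\|D_{is}\|_\infty\le\tau$. Put $\Sigma_s=\sum_i\E D_{is}D_{is}^\top$. Orthogonality of the increments gives $\Sigma=2^{-m}\Sigma+\Sigma_1+\cdots+\Sigma_m$.

Define $W_s=\sum_iM_{is}+\N(\Sigma_{s+1}+\cdots+\Sigma_m)$. By \eqref{eq:shift},
\[
\dd(W_s,W_{s-1})\le\E\,\dd\Big(\sum_i\varepsilon_{is}D_{is}\,\Big|\,\mathcal F_{s-1},\;\N(\Sigma_s)\Big)\lesssim\tau L^{5/2}.
\]
For the last inequality, apply \eqref{eq:s3} conditionally on $\mathcal F_{s-1}$, and then apply \eqref{eq:s1} to $\sum_iD_{is}D_{is}^\top$. The covariance $2^{-m}\Sigma$ of $\sum_iM_{i0}$ has diagonal entries at most $\tau^2$, so $\dd(W_0,\N(\Sigma))\le2\tau$. Summing over $s$ proves \eqref{eq:s4}.

\medskip
\noindent{\bf Step 5 (truncation and dimension).} Suppose first that $p\le n$. Obtain $X'_{ij}$ by clipping $X_{ij}$ at $\pm B_nL$ and recentering. Condition (M1) gives $\E(X_{ij}-X'_{ij})^2\le4B_n^2/n$. Define $T'$ and $Q'$ from the $X_i'$, with $(Q,Q')$ jointly Gaussian and having the covariance of $(T,T')$. Put $G'=n^{-1/2}\sum_ie_iX_i'$. Since $\E\overline X_j^2\lesssim B_n^2/n$, each coordinate of $T-T'$, $Q-Q'$ and $G-G'$ has second moment $O(B_n^2/n)$. The proposition follows from \eqref{eq:coupling}, \eqref{eq:s1} and \eqref{eq:s4}, with $\xi_i=X_i'/\sqrt n$ and $\tau=2B_nL/\sqrt n$.

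If $p>n$, draw indices $\mathbf j=(j_1,\ldots,j_n)$ independently and uniformly from $\{1,\ldots,p\}$. In \eqref{eq:U} we may assume that $\varphi_j(0)=0$. Then
\[
\E_{\mathbf j}\Big\|\frac1n\sum_{a=1}^n\varphi_{j_a}(x_{j_a})-\Phi(x)\Big\|_2\le\frac{|x|_2}{\sqrt n}.
\]
Hence any random vectors $V$ and $V'$ in $\RR^p$ satisfy
\[
\dd(V,V')\le\E_{\mathbf j}\,\dd(V_{\mathbf j},V'_{\mathbf j})+n^{-1/2}(\E|V|_2+\E|V'|_2),
\]
where $V_{\mathbf j}\in\RR^n$ lists the selected coordinates. Apply this to $(T,Q)$ and, conditionally on the data, to $(G,Q)$. The selected coordinates satisfy (M1), so the case $p=n$ completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:GA}, \ref{thm:MB} and \ref{thm:minimax}}

{\bf Step 1 (a separation criterion).} Let $r$ be the largest power of two not exceeding $\min\{k/2,c_0n^{1/3}\}$, where $c_0\in(0,1)$ is a small universal constant. Put $\epsilon=(r/n)^{1/2}$, so that $\epsilon\gtrsim\gamma_{n,k}$. Let $Y$ and $Y'$ be symmetric random vectors in $\RR^r$, independent of $U\sim N(0,1)$. Suppose that their coordinates have fourth moments at most $\epsilon^4$, and that
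\begin{equation}\label{eq:sep}
|\E h_0(Y)-\E h_0(Y')|\ge\epsilon/128
\end{equation}
for some $h_0$ that is $1$-Lipschitz for $|\cdot|_2$. We claim that some $\psi\in\Psi_k$ satisfying (F1) and (F2) has
\begin{equation}\label{eq:gap}
\Pr\{A(U,Y)_\psi>t\}-\Pr\{A(U,Y')_\psi>t\}\gtrsim\epsilon,\qquad t\in[1/4,1/2].
\end{equation}
For any coupling of $Y$ and $Y'$, H\"older's inequality gives
\[
(\epsilon/128)^2\le\E|Y-Y'|_2^2\le(\E|Y-Y'|_1)^{2/3}(16\epsilon^4)^{1/3}.
\]
Thus $\E|Y-Y'|_1\ge2^{-23}\epsilon$. By Kantorovich--Rubinstein duality, some $h$ that is $1$-Lipschitz for $|\cdot|_1$ satisfies $\E h(Y)-\E h(Y')\ge2^{-24}\epsilon$. Both laws are symmetric, so we may take $h$ even with $h(0)=0$. The error in Proposition \ref{prop:enc} is $O(r\epsilon^2)=O(c_0^{3/2}\epsilon)$. Choosing $c_0$ small proves \eqref{eq:gap}.

\medskip
\noindent{\bf Step 2 (the data).} The encoded vector will lie on a coarse lattice, as in the lower bound of Zhai \cite{Zhai} for unsorted vectors. Let $H_1,\ldots,H_r\in\{-1,1\}^r$ be the orthogonal columns of a Hadamard matrix. For $\theta\in\{0,1\}^r$, let $Y_i$ take each of the values $\pm H_a$ with probability $\theta_a/(16n)$, and be zero otherwise. Take $U_i\sim N(0,1)$, with all variables independent, and put
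\[
X_i=A(U_i,Y_i).
\]
This law is symmetric, and $\E X_{ij}^2\ge1$, $\E X_{ij}^4\le73$ and $|X_{ij}|\le2|U_i|+1$. It therefore belongs to $\mathcal P$.

Put $Y^\theta=n^{-1/2}\sum_iY_i$, so that $T$ has the law of $A(U,Y^\theta)$. When $\theta=\mathbf 1=(1,\ldots,1)$, also put $Y^G=n^{-1/2}\sum_ie_iY_i$, and let $Y^Q$ be centered Gaussian with the covariance of $Y^{\mathbf 1}$. Each coordinate of $Y^\theta$, $Y^G$ and $Y^Q$ has fourth moment at most $3r/(8n^2)+3\{r/(8n)\}^2\le\epsilon^4$.

For $w\in[-1,1]^r$, orthogonality shows that
\[
h_w(y)=r^{-3/2}\sum_{a=1}^rw_a|H_a^\top y|
\]
is $1$-Lipschitz for $|\cdot|_2$. We have $r^{-1/2}H_a^\top Y^\theta=\epsilon N_a$, where $N_a$ is the number of occurrences of $H_a$ minus the number of occurrences of $-H_a$. If $\theta_a=1$, the total number $K_a$ of these occurrences is binomial with mean $1/8$. Hence $\mu=\E|N_a|$ satisfies
\[
\tfrac7{64}\le\Pr(K_a=1)\le\mu\le\E K_a=\tfrac18 .
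\]
For $Y^Q$, the analog of $N_a$ is $N(0,1/8)$. For $Y^G$, it is conditionally $N(0,K_a)$. Therefore
\begin{equation}\label{eq:means}
\E h_w(Y^\theta)=\frac{\mu\epsilon}r\,w^\top\theta,\qquad
\E h_{\mathbf 1}(Y^Q)=\frac{\epsilon}{2\sqrt\pi}>\frac\epsilon4,\qquad
\E h_{\mathbf 1}(Y^G)\le\sqrt{\frac2\pi}\,\frac\epsilon8<\frac\epsilon{10}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:GA}.} Take $\theta=\mathbf 1$. Then $Q$ has the law of $A(U,Y^Q)$. By \eqref{eq:means}, the pair $(Y^Q,Y^{\mathbf 1})$ satisfies \eqref{eq:sep}, and \eqref{eq:gap} is the assertion. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:MB}.} Again take $\theta=\mathbf 1$. Since $7/64-1/10>1/128$, the pair $(Y^{\mathbf 1},Y^G)$ satisfies \eqref{eq:sep}. Let $\psi$ be given by \eqref{eq:gap}. Put $\widehat s^{\,2}=n^{-1}\sum_i(e_i-\bar e)^2$. Then
\[
G=\frac1{\sqrt n}\sum_i(e_i-\bar e)X_i=A\big(\widehat s\,U,\;Y^G-\sqrt n\,\bar e\,\overline Y\big),
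\]
where $U\sim N(0,1)$ is independent of the $e_i$ and the $Y_i$. We have $\E|\widehat s-1|\lesssim n^{-1/2}$ and $\E\|\overline Y\|_\infty\le r/(8n)$. Thus $\E\|G-A(U,Y^G)\|_\infty\lesssim n^{-1/2}$. The map $x\mapsto x_\psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. By Jensen's inequality and \eqref{eq:gap}, there are universal $c,C>0$ with
\[
\E\,\W(T_\psi,\;G_\psi\mid X)\ge\W(T_\psi,G_\psi)\ge c\epsilon-Cn^{-1/2}.
\]
For large $n_0$, the integer $r$ is large enough that the right side is at least $c\epsilon/2$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:minimax}.} We follow Assouad's method \cite{Tsy}. Let $P_\theta$ be the law of $(T_{[1]},\ldots,T_{[k]})$ under $\theta$. If $\|\theta-\theta'\|_1\ge r/4$, then \eqref{eq:means} with $w=\theta-\theta'$ verifies \eqref{eq:sep} for $(Y^\theta,Y^{\theta'})$. Choose one $\psi$ from \eqref{eq:gap} for each such pair. Over this finite family, define the pseudometric
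\[
d_*(P,P')=\max_\psi\int_{1/4}^{1/2}|P(\psi>t)-P'(\psi>t)|\,dt.
\]
It is a lower bound for both losses in the theorem. Let $\widehat\theta$ minimize $d_*(\widehat P,P_{\theta'})$ over $\theta'$. On the event $\|\widehat\theta-\theta\|_1\ge r/4$,
\[
d_*(\widehat P,P_\theta)\ge\tfrac12d_*(P_{\widehat\theta},P_\theta)\gtrsim\epsilon .
\]
Draw $\theta$ uniformly from $\{0,1\}^r$. Changing one $\theta_a$ changes the law of the whole sample by at most $1/8$ in total variation. Hence $\Pr(\widehat\theta_a\ne\theta_a)\ge7/16$ for every $a$, and $\Pr(\|\widehat\theta-\theta\|_1\ge r/4)\ge3/16$. Some $\theta$ therefore has $\E\,d_*(\widehat P,P_\theta)\gtrsim\epsilon$. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:convex}}

Let $q=\lceil L\rceil\ge2$, and let $V$ be one of $T$, $Q$ and $G$. Condition (M1) gives $(\E|X_{ij}|^q)^{1/q}\lesssim B_nq$, and hence $(\E|V_j|^q)^{1/q}\le CB_nq^{3/2}$. For $T$ this follows from symmetrization and Khintchine's inequality. For $Q$, and conditionally for $G$, it follows from the Gaussian moment formula. Put $R=\mathrm eCB_nq^{3/2}$. Then $\E(|V_j|-R)_+\le\E|V_j|^q/R^{q-1}\le R/n$, so $\E\eta(V)\le R/N+R/n$.

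For each admissible $K$ in Lemma \ref{lem:approx},
\[
\W(V_\psi,V'_\psi)\le\frac pk\big\{K\,\dd(V,V')+\E\eta(V)+\E\eta(V')\big\},
\]
uniformly over the corresponding class $\Psi$. Apply this to $(T,Q)$ and to $(T,\;G\mid X)$. Proposition \ref{prop:clt} yields
\[
\mathcal E(\Psi)\lesssim\frac pk\,B_n\Big\{\frac{KL^{9/2}}{\sqrt n}+\frac{L^{3/2}}N+\frac{L^{3/2}}n\Big\}.
\]
Theorem \ref{thm:upper} follows from two choices: $K=\sqrt N$ with $N$ of order $n^{1/3}$, and $K=\sqrt p$ with $N$ of order $n$. The upper bound in Theorem \ref{thm:convex} follows from $K=1+\log_2N$ with $N$ of order $n$.

For the converse in Theorem \ref{thm:convex}, let all coordinates of $X_i$ equal one fair sign, and take $\psi(v)=k^{-1}\sum_lv_l$. Then $T_\psi\in n^{-1/2}\mathbb Z$, while $Q_\psi$ is the absolute value of a standard normal variable. Testing with $g(s)=\operatorname{dist}(s,n^{-1/2}\mathbb Z)$ gives $\W(T_\psi,Q_\psi)\gtrsim n^{-1/2}$. \qed

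\end{document}
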